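# THE SHARPE PRICE OF EXACT GRADIENTS IN SPARSE PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-focused learning trains a return forecaster by differentiating through a portfolio rule. Under a cardinality limit, existing rules either train on dense portfolios or leave asset selection out of the backward pass. We determine the Sharpe ratio that a rule can guarantee when it does neither. Suppose that a rule holds at most $k$ assets and that its backpropagated gradient is unbiased with a finite $p$th moment. If the correlation matrix has eigenvalues at least $\gamma$, the worst-case cost as $k\to\infty$ is exactly a ridge penalty of strength $(1-\gamma)\lfloor p\rfloor/(\lfloor p\rfloor+1)$. We construct a rule that matches the penalized sparse optimum in every market and prove that no rule achieves a smaller penalty, regardless of running time. For nonnegatively correlated assets, the best guaranteed fraction of the optimal Sharpe ratio tends to $\sqrt{2/3}$ with unbiased gradients and to $\sqrt{3/5}$ with finite variance. We also determine the trade-offs with extra holdings and with occasional failure. The main tool is a rounding procedure that enforces a hard cardinality limit while preserving exact gradients.

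## 1 INTRODUCTION

An investor limited to $k$ of $N$ assets must choose both the assets and their long-only weights. We measure each asset in units of its volatility, so that risk is described by a correlation matrix $C\succ0$. For a return signal $a\ge\mathbf 0$, the problem is

$$
\mathcal W_k=\{w\ge\mathbf 0:\mathbf 1^\top w=1,\ \|w\|_0\le k\},\qquad
S(w;a,C)=\frac{a^\top w}{\sqrt{w^\top Cw}},\qquad
S_k^*(a,C)=\max_{w\in\mathcal W_k}S(w;a,C). \tag{1}
$$

Decision-focused learning places a solver for (1) after a forecasting network and backpropagates through it. Convex solvers support this directly (Agrawal et al., 2019), but the solution of (1) jumps when the best asset set changes. DF-STPO (Jeon et al., 2026) uses a soft selection mask, so its training portfolios are dense. RA-STPO (Anonymous, 2026) identifies this mismatch and trains on sparse portfolios. It samples their supports from a frozen predictor, so its gradient assigns no value to exchanging assets. Perturbed optimizers (Berthet et al., 2020) and regularized top-$k$ operators (Sander et al., 2023) are smooth, but their outputs can have more than $k$ nonzero entries near ties.

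The two portfolio methods leave a basic question open. *How good can a portfolio rule be if every forward pass is sparse and the backward pass fully accounts for asset selection?*

Approximation guarantees for greedy selection (Das & Kempe, 2011; Anonymous, 2026) and rounded relaxations (Pilanci et al., 2015; Xie & Deng, 2020; Yi & Li, 2026) treat one signal at a time. The closest formulation we know is the topological stability ratio of Meulemans et al. (2018), which measures the cost of changing a solution continuously along a path of inputs. Gradient moments lead to families of inputs of dimension $\lfloor p\rfloor$, as is classical for Sobolev maps (Hardt & Lin, 1987; Bethuel, 1991). Related work studies ties in expert routing (Tran Huu et al., 2026) and geometric barriers to stable algorithms (Gamarnik, 2021). These results do not determine how much objective value a differentiable sparse rule must lose.

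We show that one quantity determines this loss. Let the rule hold $s\ge k$ assets, let $C\succeq\gamma I$, and put $r=\lfloor p\rfloor+1$. Define

$$
\lambda_r=\left(\frac ks-\gamma-\frac{1-\gamma}{r}\right)_+ . \tag{2}
$$

Our results are as follows.

- We give a sparsification procedure that nearly matches the risk of independent random sampling, obeys a hard cardinality limit, and preserves exact gradients (Theorem 3.1).
- We use it to construct a rule with exact gradients that matches $S_k^*(a,C+\lambda I)$ in every market, where $\lambda=\lambda_r+O(\sqrt{r/k})$ (Theorem 3.2).
- We prove that $\lambda_r$ cannot be reduced. This gives the optimal approximation ratio and the order of the gradient moments needed to exceed it on most signals (Theorems 4.1–4.3).

## 2 EXACT GRADIENTS FOR SPARSE DECISION LAYERS

### 2.1 Layers and guarantees

Fix $2\le k\le s<N$. An *$s$-sparse layer* is a measurable, almost everywhere differentiable map $f:\mathbb R^N\to\mathcal W_s$. It may depend on $C$ in any way. Its input is a forecast with Gaussian exploration, $Z\sim\mathcal N(m,\Omega)$, where $\Omega\succ0$ is fixed. Backpropagation computes the Jacobian $Df(Z)$. We call the layer *exact of order $p\ge1$* if, for every $m$,

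$$
\mathbb E\|Df(Z)\|^p<\infty,\qquad \nabla_m\,\mathbb E f(Z)=\mathbb E\,Df(Z). \tag{3}
$$

Order one means unbiased gradients, and order two adds finite variance. Unmarked norms are Euclidean or operator norms.

As in RA-STPO, decisions are judged at the clipped signal $z_+$. We fix any $\tau>0$ and call $z$ *admissible* if $\mathbf 1^\top z_+\ge\tau$. The *failure probability* at ratio $\rho$ is

$$
\Pr\{Z\text{ is admissible and }S(f(Z);Z_+,C)<\rho\,S_k^*(Z_+,C)\}. \tag{4}
$$

The layer *attains* $\rho$ if this probability is zero. This property does not depend on $m$.

For $0<\gamma\le\beta\le1$, let $\mathcal M(\beta,\gamma)$ contain the correlation matrices of all sizes $N>s$ that satisfy

$$
C\succeq\gamma I,\qquad w^\top Cw\ge\beta\|w\|^2\quad\text{for all }w\in\mathcal W_k. \tag{5}
$$

Covariance shrinkage supplies a value of $\gamma$. One may always take $\beta=\gamma$, and nonnegative correlations give $\beta=1$.

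### 2.2 Implications of exactness

**Exactness excludes jumps.** A jump contributes a boundary term that backpropagation misses (Lee et al., 2018). The next proposition gives the standard analytic form of this observation.

**Proposition 2.1.** *Suppose that $\mathbb E\|Df(Z)\|<\infty$ for every $m$. The identity in (3) holds for every $m$ if and only if $Df$ is the weak derivative of $f$. In that case, every continuously differentiable loss $\mathcal L$ satisfies*

$$
\nabla_m\mathbb E\,\mathcal L(f(Z))=\mathbb E\big[Df(Z)^\top\nabla\mathcal L(f(Z))\big].
$$

**A sufficient condition.** Call a bounded map $Y$ on $\mathbb R^N$ *$p$-regular* if it is weakly differentiable, is locally Lipschitz outside a closed null set, and satisfies $\int\|DY\|^pe^{-\|z\|}dz<\infty$. Every Gaussian density is bounded by a multiple of $e^{-\|z\|}$. A $p$-regular layer is therefore exact of order $p$.

## 3 PROPOSED METHOD

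The layer mixes a few nearly optimal sparse portfolios and then rounds the mixture to the permitted cardinality. Rounding is the difficult step, because sampling and top-$k$ truncation both reintroduce jumps. All proofs appear in Appendix A.

### 3.1 Differentiable sparsification

Consider holding asset $i$ with probability $q_i$ and position $c_i=u_i/q_i$. Independent sampling has mean position $u$ and adds $\sum_iu_i^2(1/q_i-1)$ to expected risk. This is the calculation behind Maurey's method (Pisier, 1981). We match it up to a factor $\kappa$ close to one. Define

$$
\mathcal V(a,u,q)=2a^\top u-u^\top Cu-\kappa\sum_iu_i^2\Big(\frac1{q_i}-1\Big) \tag{6}
$$

on the input set

$$
\mathcal X=\Big\{(a,u,q):a\in\mathcal W_N,\ u\in[0,R]^N,\ q\in[\tfrac1{2N},1]^N,\ \mathbf 1^\top q\le t+\tfrac12\Big\}.
$$

**Theorem 3.1 (Sparsification with exact gradients).** *Fix integers $t\ge1$, $\ell\ge2$, and $\ell+3<n\le N$. Let $R\ge1$, $0<\eta\le1$, and $\kappa=n/(n-\ell-3)$. There is a map $\mathcal R_g$ on $\mathcal X$, determined by a Gaussian seed $g$ and computed with $\operatorname{poly}(N,R,1/\eta)$ arithmetic operations and eigendecompositions, with the following properties.*

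*(i) For each input, $x=\mathcal R_g(a,u,q)$ almost surely satisfies*

$$
x\ge\mathbf 0,\qquad \|x\|_0\le t+n+2,\qquad 2a^\top x-x^\top Cx\ge\mathcal V(a,u,q)-\eta. \tag{7}
$$

*(ii) If $1\le p<\ell$ and $X:\mathbb R^N\to\mathcal X$ is $p$-regular, then $\mathcal R_g\circ X$ is almost surely $p$-regular. For a constant $A$ independent of $X$,*

$$
\mathbb E_g\|D(\mathcal R_g\circ X)(z)\|^p\le A\|DX(z)\|^p\quad\text{for almost every }z. \tag{8}
$$

The procedure moves the inclusion probabilities toward zero or one along directions in which the sampling risk is concave. It draws on pipage rounding (Ageev & Sviridenko, 2004) and rounding by random walks (Lovett & Meka, 2015; Bansal, 2019). The additional difficulty is to choose these directions consistently across signals.

The unit diagonal of $C$ makes this possible. Every $n\times n$ principal block has trace $n$, so at least $\ell+3$ of its eigenvalues are at most $\kappa$. After three linear constraints, $\ell$ usable directions remain. We project a Gaussian vector onto usable directions and normalize it. As in the averaging argument of Hardt & Lin (1987), the resulting singularity is integrable to every power below $\ell$.

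### 3.2 Mixing ridge-regularized faces

**Face solutions.** Let $\mathcal F$ be a pool of asset sets, or faces, of size at most $k$ that includes all singletons. It may contain every face, or the faces sampled by RA-STPO. For $F\in\mathcal F$, let $v^F(a)$ attain

$$
V_F(a)=\max_{v\ge\mathbf 0,\ \operatorname{supp}v\subseteq F}\{2a^\top v-v^\top(C+\lambda I)v\}. \tag{9}
$$

Optimizing the scale of $v$ shows that $V_F(a)=S_F(a,C+\lambda I)^2$, where $S_F$ is the best Sharpe ratio on $F$.

**A gate of width $r$.** Draw independent offsets $\xi_F$ uniformly from $[0,1]$. Put $\sigma_F=V_F(a)+\eta\xi_F$, with ordered values $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, and set

$$
b_F=\big(\sigma_F-\max\{\sigma_{(r+1)},\sigma_{(1)}-\eta\}\big)_+,\qquad G=\sum_Fb_F,\qquad \omega_F=b_F/G. \tag{10}
$$

At most $r$ faces receive weight, and each has value within $2\eta$ of the best.

**Inclusion probabilities.** We pass the following mixture to the sparsifier:

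$$
u=\sum_F\omega_Fv^F,\quad P_i=\sum_{F\ni i}\omega_F,\quad q_i=\max\Big\{\psi(P_i),\frac1{2N}\Big\},\quad \psi(x)=\frac{\kappa x}{\gamma+\lambda+(\kappa-\gamma)x}. \tag{11}
$$

This choice of $\psi$ makes the ridge term in (9) pay for the sampling risk. Its concavity makes an equal mixture the worst case for the cardinality bound, which produces (2).

Signals and positions are normalized by the Lipschitz map

$$
\pi_\tau(z)=\frac{z_++(\tau-\mathbf 1^\top z_+)_+e_1}{\max\{\tau,\mathbf 1^\top z_+\}}.
$$

We write $\Delta_\ell=3\sqrt{(\ell+3)/k}$. Algorithm 1 states the complete layer.

**Algorithm 1** Sparse layer with exact gradients

> **Input:** signal $z$, pool $\mathcal F$, gate width $r$, rounding order $\ell$, accuracy $0<\epsilon\le\frac12$
>
> **Constants:** $n=\lceil\sqrt{(\ell+3)k}\rceil$, $\ \kappa=n/(n-\ell-3)$, $\ t=s-n-3$, $\ R=1/\gamma$, $\ \lambda=\lambda_r+\Delta_\ell$, $\ V_0=1/(N^2(1+\lambda))$, $\ \eta=\epsilon V_0/3$
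>
> **Seed:** draw $(\xi,g)$ once and use it for all signals
>
> 1. Set $a=\pi_\tau(z)$ and solve (9) for each $F\in\mathcal F$.
> 2. Compute $\omega$ by (10) and $(u,q)$ by (11).
> 3. Compute $x=\mathcal R_g(a,u,q)$.
> 4. Return $f(z)=\pi_{V_0/4}(x)$, or $e_1$ if a denominator vanished.

**Theorem 3.2 (Exact gradients at the price of a ridge penalty).** *Let $C\succeq\gamma I$, $\ell=r\ge2$, and $k\ge64(r+3)$. For almost every seed, Algorithm 1 defines an $s$-sparse layer that is exact of every order $p<r$. For almost every admissible $z$,*

$$
S(f(z);z_+,C)\ge(1-\epsilon)\max_{F\in\mathcal F}S_F\big(z_+,\,C+(\lambda_r+\Delta_r)I\big). \tag{12}
$$

*If $s\ge rk$, taking $\lambda=0$ and $x=u$ gives the same conclusions for every $k$, with no ridge term.*

The left side of (12) uses the unpenalized risk. When $\mathcal F$ contains every face, the right side is the global ridge-regularized sparse optimum, up to $1-\epsilon$.

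The operation count is polynomial in $|\mathcal F|$, $N$, $1/\gamma$, and $1/\epsilon$. A perspective relaxation (Frangioni & Gentile, 2006) avoids enumerating faces, at the larger penalty $\lambda_\infty=(k/s-\gamma)_+$.

**Corollary 3.3 (A layer without enumeration).** *Let $C\succeq\gamma I$, $\ell\ge2$, and $k\ge64(\ell+3)$. One convex solve followed by $\mathcal R_g$ gives an $s$-sparse layer that is exact of every order $p<\ell$. At almost every admissible $z$, its Sharpe ratio is at least $(1-\epsilon)S_k^*(z_+,C+(\lambda_\infty+\Delta_\ell)I)$.*

For $s=k$, the guaranteed squared ratio on $\mathcal M(\beta,\gamma)$ tends to $\beta/(\beta+1-\gamma)\ge\gamma$ as $k\to\infty$ and $\epsilon\to0$. The same eigenvalue bound gives $1-e^{-\gamma}$ in the guarantee for the discontinuous greedy rule (Anonymous, 2026, Theorem 3.1).

## 4 OPTIMALITY

### 4.1 A matching obstruction

Partition $N=rk$ assets into baskets $B_1,\dots,B_r$ of size $k$. Define $C^{(r)}$ to have unit diagonal and off-diagonal entries

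$$
C^{(r)}_{ij}=-\frac{1-\beta}{k-1}\ \text{ within a basket},\qquad C^{(r)}_{ij}=\frac{\beta-\gamma}{k}\ \text{ across baskets}. \tag{13}
$$

In this market, a good portfolio must devote more than $s/r$ holdings to a basket with positive signal. It cannot do so for all baskets at once. Sperner's lemma turns this conflict into large gradients.

**Theorem 4.1 (The penalty is necessary).** *Let $r\ge2$, $\lambda_r>0$, and $\rho>\sqrt{\beta/(\beta+\lambda_r)}$. Then $C^{(r)}\in\mathcal M(\beta,\gamma)$. For this market and any fixed $m$, there is $c>0$ such that every $s$-sparse layer that is exact of order one and has failure probability at most $\delta$ satisfies*

$$
\mathbb E\big(\|Df(Z)\|-L\big)_+\ge cL^{2-r}\qquad\text{for }1\le L\le c\,\delta^{-1/(r-1)}. \tag{14}
$$

*In particular, no $s$-sparse layer that is exact of order $r-1$ attains $\rho$.*

The theorem holds for every $k\ge2$ and places no restriction on architecture or computation.

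### 4.2 The optimal ratio

Let $\rho_p^*$ be the supremum of $\rho\le1$ such that every market in $\mathcal M(\beta,\gamma)$ has an $s$-sparse layer that is exact of order $p$ and attains $\rho$.

**Theorem 4.2 (The Sharpe price of exact gradients).** *Let $p\ge1$ and $r=\lfloor p\rfloor+1$. For $k\ge64(r+3)$,*

$$
\frac{\beta}{\beta+\lambda_r+3\sqrt{(r+3)/k}}\ \le\ (\rho_p^*)^2\ \le\ \frac{\beta}{\beta+\lambda_r}. \tag{15}
$$

*For $\beta=1$, both bounds also hold within the class of nonnegatively correlated markets. Over all positive-definite markets, and for every $k\ge2$, the corresponding supremum is $1$ if $s\ge rk$ and $0$ otherwise.*

Table 1 evaluates the result. Shrinkage lowers the price of exact gradients, and the price vanishes asymptotically exactly when $s/k\ge r/(1+(r-1)\gamma)$.

Table 1: Limits as $k\to\infty$. The penalty and ratio columns use $s=k$.

| Gradient requirement | Penalty $\lambda_r$ | $\rho_p^*$, nonnegative correlations, $\gamma\to0$ | $\rho_p^*$, $\beta=\gamma=0.1$ | $s/k$ for no loss |
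|---|---|---|---|---|
| None | $0$ | $1$ | $1$ | $1$ |
| Unbiased | $\frac12(1-\gamma)$ | $0.816$ | $0.426$ | $2/(1+\gamma)$ |
| Unbiased, finite variance | $\frac23(1-\gamma)$ | $0.775$ | $0.378$ | $3/(1+2\gamma)$ |
| Unbiased, finite fourth moment | $\frac45(1-\gamma)$ | $0.745$ | $0.349$ | $5/(1+4\gamma)$ |

### 4.3 Allowing occasional failure

A layer can exceed the threshold if it may fail on a small set of signals. For fixed $m$ and $\rho$, let $M_p(\delta)$ be the infimum of $\mathbb E\|Df(Z)\|^p$ over $s$-sparse layers that are exact of order one and have failure probability at most $\delta$.

**Theorem 4.3 (Gradient moments between thresholds).** *Let $p>1$, $\ell=\lfloor p\rfloor+1$, and $k\ge64(\ell+3)$. Suppose that an integer $d\ge1$ satisfies*

$$
\frac{\beta}{\beta+\lambda_{d+1}}<\rho^2<\frac{\beta}{\beta+\lambda_d+\Delta_\ell}.
$$

*On the market $C^{(d+1)}$, as $\delta\to0$,*

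$$
M_p(\delta)\asymp\begin{cases}1,&p<d,\\ \log(1/\delta),&p=d,\\ \delta^{1-p/d},&p>d.\end{cases} \tag{16}
$$

*The upper bounds hold on every market in $\mathcal M(\beta,\gamma)$. Constants may depend on everything except $\delta$.*

For example, take nonnegative correlations, $s=k$ large, and $\gamma$ small. The worst-case second moment stays bounded for $\rho<\sqrt{3/5}$. It grows as $\log(1/\delta)$ for $\sqrt{3/5}<\rho<\sqrt{2/3}$ and as $1/\delta$ for $\sqrt{2/3}<\rho<1$. These two rates parallel vortex energies (Bethuel et al., 1994) and the variance caused by smoothing a jump (Suh et al., 2022).

## 5 CONCLUSION

Requiring both sparse decisions and exact selection gradients has the worst-case effect of a ridge penalty whose strength is given by (2). Differentiable sparsification attains this penalty asymptotically, and no layer improves on it.

The results have several limits. The two sides of (15) meet only for large $k$, although the obstruction and the $rk$ threshold hold for all $k\ge2$. The constant in (8) is finite but may be exponential in the number of rounding steps. The lower bounds concern backpropagation and do not restrict score-function estimators. Finally, the guarantees concern objective (1), and we report no market experiments. Polynomial moment bounds and the exact ratio at small $k$ remain open.

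## REFERENCES

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

A. Agrawal, B. Amos, S. Barratt, S. Boyd, S. Diamond, and J. Z. Kolter. Differentiable convex optimization layers. In *NeurIPS*, 2019.

Anonymous. Regularization-aligned learning for sparse portfolio optimization. Submitted to ICLR 2027, 2026.

N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach. Learning with differentiable perturbed optimizers. In *NeurIPS*, 2020.

F. Bethuel. The approximation problem for Sobolev maps between two manifolds. *Acta Mathematica*, 167, 1991.

F. Bethuel, H. Brezis, and F. Hélein. *Ginzburg–Landau Vortices*. Birkhäuser, 1994.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

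A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106, 2006.

D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. *PNAS*, 118, 2021.

R. Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Communications on Pure and Applied Mathematics*, 40, 1987.

H. Jeon, S. Choi, H. Bae, Y. Lee, and W. C. Kim. Decision-focused sparse tangent portfolio optimization. In *ICML*, 2026.

W. Lee, H. Yu, and H. Yang. Reparameterization gradient for non-differentiable models. In *NeurIPS*, 2018.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 2015.

W. Meulemans, B. Speckmann, K. Verbeek, and J. Wulms. A framework for algorithm stability. arXiv:1704.08000. Conference version in *LATIN*, 2018.

M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151, 2015.

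G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. E. Sander, J. Puigcerver, J. Djolonga, G. Peyré, and M. Blondel. Fast, differentiable and sparse top-k: A convex analysis perspective. In *ICML*, 2023.

H. J. Suh, M. Simchowitz, K. Zhang, and R. Tedrake. Do differentiable simulators give better policy gradients? In *ICML*, 2022.

T. Tran Huu et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.

W. Xie and X. Deng. Scalable algorithms for the sparse ridge regression. *SIAM Journal on Optimization*, 30, 2020.

S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

## A PROOFS AND SUPPLEMENTARY ANALYSIS

### A.1 Proof of Proposition 2.1

*Proof.* Let $\varphi$ be the $\mathcal N(0,\Omega)$ density and put $\varphi_b(z)=\varphi(z)e^{b^\top z}$. The density of $Z$ is proportional to $\varphi_b$ at $b=\Omega^{-1}m$. Differentiating this density shows that the identity in (3) is equivalent to

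$$
\int\big(Df\,\varphi_b+f\,\nabla\varphi_b^\top\big)\,dz=0. \tag{17}
$$

Suppose that (17) holds for all real $b$. The integrability assumption makes its left side an entire function of $b$, so it also vanishes for imaginary $b$. For a smooth compactly supported $\phi$, Fourier inversion of $\phi/\varphi$ gives $\phi=\int\varphi_{\mathrm i\xi}\,h(\xi)\,d\xi$ with $h$ a Schwartz function. By Fubini's theorem, (17) holds with $\phi$ in place of $\varphi_b$. Hence $Df$ is the weak derivative.

Conversely, test the weak derivative against smooth cutoffs of $\varphi_b$ and use dominated convergence. The statement about losses follows by applying this direction to $\mathcal L\circ f$, using the Sobolev chain rule. □

### A.2 Operations preserving regularity

**Lemma A.1.** *(a) A Lipschitz function of finitely many $p$-regular maps is $p$-regular.*

*(b) Suppose that $Y$ and a scalar $Q$ are $p$-regular, $\|Y\|\le Q$, and $Q>0$ almost everywhere. If $J=(\|DY\|+\|DQ\|)/Q$ satisfies $\int J^pe^{-\|z\|}dz<\infty$, then $Y/Q$ is $p$-regular and $\|D(Y/Q)\|\le J$.*

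*Proof.* Lipschitz composition preserves weak differentiability and multiplies the derivative bound by at most the Lipschitz constant. This gives (a).

For (b), the maps $Y/\max\{Q,h\}$ with $h>0$ are $p$-regular by (a), and their Jacobians are bounded by $J$. As $h\to0$, these maps and their Jacobians converge almost everywhere to $Y/Q$ and its Jacobian. Dominated convergence identifies the weak derivative. The union of $\{Q=0\}$ with the original exceptional sets is closed and null, and $Y/Q$ is locally Lipschitz elsewhere. □

### A.3 Proof of Theorem 3.1

*Proof.* **The procedure.** Put $c_i=u_i/q_i\le2NR$ and $\Gamma=\operatorname{diag}(c)$. Use the constants

$$
\iota=\frac\eta N,\qquad \alpha'=\frac{\eta}{24N^4R^2},\qquad \alpha=\frac{\alpha'}{2(n+2)},\qquad \mu=\frac\iota2\Big(\frac{\alpha}{2N}\Big)^2,
$$

$$
B=4N^3R^2+1,\qquad T=\Big\lceil\frac{2NB}{\alpha\mu}\Big\rceil,\qquad \theta=\frac{\eta}{4T}.
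$$

For a state $y\in[0,1]^N$, let $d_i=y_i(1-y_i)$ and $W=\operatorname{diag}(d)$. Define a risk potential and a soft count of fractional coordinates:

$$
\Psi(y)=y^\top\Gamma C\Gamma y-2a^\top\Gamma y+\sum_i(\kappa c_i^2+\iota)d_i,\qquad
\Phi(y)=\sum_i\frac{d_i}{d_i+\alpha}.
$$

The function $\Psi$ is quadratic, with Hessian $2H$ for $H=\Gamma(C-\kappa I)\Gamma-\iota I$. Since $\|C\|\le N$ and $\kappa\le N$, we have $\|H\|\le B$. Each summand of $\Phi$ has second derivative at most $-2\alpha/(d_i+\alpha)^2\le-2\alpha$. Thus, within the cube,

$$
\Psi(y+v)=\Psi(y)+\nabla\Psi^\top v+v^\top Hv,\qquad
\Phi(y+v)\le\Phi(y)+\nabla\Phi^\top v-\alpha\|v\|^2. \tag{18}
$$

Set

$$
E=\mathbf 1\mathbf 1^\top+\nabla\Psi\nabla\Psi^\top+\nabla\Phi\nabla\Phi^\top,\qquad
M=W\Big(H+\frac B{\theta^2}E\Big)W+\mu I.
$$

Let $M_-$ be obtained by replacing each eigenvalue $x$ of $M$ with $(-x)_+$. Start from $y=q$. For independent standard Gaussian vectors $g_1,\dots,g_T$, perform the updates

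$$
Q=\|M_-g_j\|+(n-\Phi)_+,\qquad \chi=\min\{1,(\Phi-n)_+\},\qquad
y\leftarrow y+\chi W\frac{M_-g_j}{Q}. \tag{19}
$$

Return $x=\Gamma(y-\alpha'\mathbf 1)_+$. An update changes $y_i$ by at most $y_i(1-y_i)$, so the state stays in the cube. The number $T$ is polynomial in $N$, $R$, and $1/\eta$.

**There are $\ell$ usable directions.** We claim that

$$
\Phi(y)\ge n-\tfrac12\quad\Longrightarrow\quad M_-\text{ has at least }\ell\text{ eigenvalues that are at least }\mu. \tag{20}
$$

Under this hypothesis, at least $n$ summands of $\Phi$ are at least $1/(2N)$. Choose a set $K$ of $n$ such coordinates. Each satisfies $d_i\ge\alpha/(2N)$.

The positive-semidefinite block $C_{KK}$ has trace $n$. At most $n/\kappa=n-\ell-3$ of its eigenvalues can exceed $\kappa$. Hence $C_{KK}-\kappa I$ is nonpositive on a subspace of $\mathbb R^K$ of dimension at least $\ell+3$. The preimage of that subspace under $\Gamma_{KK}$ has at least the same dimension, even when some $c_i$ vanish.

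Impose orthogonality to $\mathbf 1$, $\nabla\Psi$, and $\nabla\Phi$. This leaves a subspace of dimension at least $\ell$, supported on $K$, on which $Ev=0$ and $v^\top Hv\le-\iota\|v\|^2$. Write its vectors as $v=Wh$ with $h$ supported on $K$. Then

$$
h^\top Mh\le-\iota\Big(\frac\alpha{2N}\Big)^2\|h\|^2+\mu\|h\|^2=-\mu\|h\|^2.
$$

The min–max principle proves (20). In particular, $Q>0$ almost surely at every step.

**Progress.** The state moves only when $\Phi>n$. In that case, $h=M_-g_j/Q$ is a unit vector with $h^\top Mh\le0$. The vector $v=Wh$ has norm at most one and satisfies

$$
v^\top Hv+\frac B{\theta^2}\,v^\top Ev\le-\mu.
$$

It follows that

$$
v^\top Hv<0,\qquad \|v\|^2\ge\mu/B,\qquad v^\top Ev\le\theta^2.
$$

By (18), the step $\chi v$ raises each of $\Psi$, $\Phi$, and $\mathbf 1^\top y$ by at most $\theta$. If $\Phi\ge n+1$, then $\chi=1$ and $\Phi$ falls by at least $\alpha\mu/B-\theta\ge\alpha\mu/(2B)$. By induction, after $j$ steps,

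$$
\Phi\le\max\{n+2,\ N-j\alpha\mu/(2B)\}.
$$

Initially, $\Psi(q)\le-\mathcal V+\eta/4$. The final state therefore satisfies

$$
\Phi(y)\le n+2,\qquad \mathbf 1^\top y\le t+\tfrac34,\qquad \Psi(y)\le-\mathcal V+\eta/2. \tag{21}
$$

**Sparsity and value.** At most $n+2$ summands of $\Phi$ exceed $(n+2)/(n+3)$. Every other coordinate has $d_i\le(n+2)\alpha$, so it lies within $\alpha'$ of zero or one. The number within $\alpha'$ of one is at most $t+3/4+N\alpha'<t+1$. Those within $\alpha'$ of zero vanish in $x$. Hence $\|x\|_0\le t+n+2$.

The function $y\mapsto y^\top\Gamma C\Gamma y-2a^\top\Gamma y$ is at most $\Psi(y)$. Its Lipschitz constant on the cube, in the maximum norm, is at most $8N^4R^2+4NR\le12N^4R^2$. The final thresholding thus changes it by at most $\eta/2$. Together with (21), this proves (i).

**Regularity.** The quantities $M,\Phi,\chi,W,\Gamma$ are bounded Lipschitz functions on $\mathcal X\times[0,1]^N$. The same holds for $M_-$, which is the Frobenius projection of $-M$ onto the positive-semidefinite cone. Below, $A_1,A_2,A_3$ do not depend on $X$.

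Let $Y_j(z)$ consist of $X(z)$ and the state after $j$ steps. The map $Y_0$ is $p$-regular. Condition on earlier seeds for which $Y_{j-1}$ is $p$-regular. Then

$$
\|D(M_-g_j)\|+\|DQ\|\le A_1(1+\|g_j\|)\|DY_{j-1}\|.
$$

At any fixed state, either $Q\ge1/2$, or (20) bounds $Q$ below by $\mu$ times the norm of a standard Gaussian vector in $\mathbb R^\ell$. That norm has finite negative moments of every order below $\ell$. Since $p<\ell$, Hölder's inequality gives

$$
\mathbb E_{g_j}\Big(\frac{1+\|g_j\|}{Q}\Big)^p\le A_2
$$

uniformly over states. By Fubini's theorem, Lemma A.1(b) applies to $M_-g_j/Q$ for almost every $g_j$. Thus $Y_j$ is almost surely $p$-regular, and

$$
\mathbb E_{g_j}\|DY_j(z)\|^p\le A_3\|DY_{j-1}(z)\|^p
$$

for almost every $z$. Induction and the final Lipschitz thresholding prove (ii). □

### A.4 Proof of Theorem 3.2

*Proof.* We allow any gate width $r\ge1$ and any $\ell\ge2$ with $k\ge64(\ell+3)$ in the cardinality and value bounds, for later use.

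**Constants.** Put $\zeta=\sqrt{(\ell+3)/k}\le1/8$, so that $\zeta k\ge8(\ell+3)\ge40$. Then

$$
\kappa\le\frac1{1-\zeta},\qquad n+3\le1.1\,\zeta k,\qquad t\ge s(1-1.1\,\zeta).
$$

The parameter conditions of Theorem 3.1 hold, and

$$
\frac{\kappa(k+\frac12)}{t}\le\frac ks\cdot\frac{1+\zeta/80}{1-2.1\,\zeta}\le\frac ks(1+3\zeta)\le\frac ks+\Delta_\ell. \tag{22}
$$

**Cardinality.** The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)\le1$. Subadditivity and Jensen's inequality give

$$
\sum_i\psi(P_i)\le k\sum_F\psi(\omega_F)\le kr\,\psi(1/r)=\frac{\kappa k}{\gamma+\lambda+(\kappa-\gamma)/r}\le t. \tag{23}
$$

The last step uses (22), because the denominator is at least $k/s+\Delta_\ell$. Flooring the probabilities adds at most $1/2$ to their sum.

Optimality in (9) gives $(v^F)^\top(C+\lambda I)v^F=a^\top v^F\le\|v^F\|$, so $\|v^F\|\le1/\gamma$. Hence $(a,u,q)\in\mathcal X$. The sparsifier returns at most $s-1$ assets, and normalization adds at most one.

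**Value.** For $P_i>0$, the definition of $\psi$ gives

$$
\kappa\Big(\frac1{\psi(P_i)}-1\Big)=\frac{\gamma+\lambda}{P_i}-\gamma.
$$

If $P_i=0$, then $u_i=0$. With the convention $0/0=0$, we obtain

$$
\mathcal V(a,u,q)\ge2a^\top u-u^\top(C-\gamma I)u-(\gamma+\lambda)\sum_i\frac{u_i^2}{P_i}. \tag{24}
$$

The quadratic form of $C-\gamma I$ is convex. Cauchy–Schwarz gives $u_i^2/P_i\le\sum_F\omega_F(v_i^F)^2$. Writing $V^*=\max_FV_F(a)$, we conclude that

$$
\mathcal V(a,u,q)\ge\sum_F\omega_FV_F(a)\ge V^*-2\eta.
$$

The singletons ensure that $V^*\ge V_0$. Theorem 3.1(i) now yields

$$
S(x;a,C)^2\ge2a^\top x-x^\top Cx\ge V^*-3\eta\ge(1-\epsilon)V^*. \tag{25}
$$

In particular, $\mathbf 1^\top x\ge a^\top x\ge V_0/4$, so the final normalization only rescales $x$. For admissible $z$, the signal $a$ is a positive multiple of $z_+$. Scale invariance and Fubini's theorem give (12) for almost every seed and signal.

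**Exactness.** Strong concavity in (9) makes $v^F$ Lipschitz in $a$. Thus $V_F$, $b_F$, and $G$ are Lipschitz in $z$, uniformly over $\xi$. Also,

$$
G\ge\min\{\eta,\sigma_{(1)}-\sigma_{(r+1)}\}.
$$

If $G\le h<\eta$, then $r$ scores lie in an interval of length $h$ below some other score. Conditioning on that score and taking a union bound gives

$$
\Pr_\xi(G\le h)\le|\mathcal F|^{r+1}(h/\eta)^r. \tag{26}
$$

Hence $\mathbb E_\xi G^{-p}$ is bounded uniformly in $z$ for $p<r$. Fubini's theorem and Lemma A.1 show that $\omega$, and therefore $(a,u,q)$, is almost surely $p$-regular. Theorem 3.1(ii) with $\ell=r$ gives the same conclusion for $f$. Taking a sequence $p\uparrow r$ covers all orders simultaneously.

If $s\ge rk$, the mixture $x=u$ already has at most $s$ assets. With $\lambda=0$, concavity of $2a^\top x-x^\top Cx$ gives (25) directly, so normalization adds no asset. Regularity follows from that of $\omega$. □

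### A.5 Proof of Corollary 3.3

*Proof.* Use the constants of Algorithm 1 with $r=\infty$. Choose $(u,P)$ to maximize the right side of (24) minus

$$
\frac{\eta(\|u\|^2+\|P\|^2)}{N(R^2+1)},
$$

subject to $u\in[0,R]^N$, $P\in[\frac1{2N},1]^N$, and $\mathbf 1^\top P\le k+\frac12$. The objective is strongly concave and $a$ enters linearly, so the maximizer is Lipschitz in $a$.

For any face $F$, take $u=v^F$, with $P_i=1$ on $F$ and $P_i=1/(2N)$ elsewhere. This pair is feasible. At the maximizer, the right side of (24) is therefore at least $S_k^*(a,C+\lambda I)^2-\eta$.

Define $q$ from $P$ by (11). Since $\psi(x)\le\kappa x/(\gamma+\lambda)$ and $\gamma+\lambda\ge k/s+\Delta_\ell$, inequality (22) gives $\mathbf 1^\top q\le t+\frac12$. Apply Theorem 3.1 and normalize as in (25). □

### A.6 Proof of Theorem 4.1

*Proof.* **The market.** Write $C=C^{(r)}$, $c_1=(1-\beta)/(k-1)$, and $c_2=(\beta-\gamma)/k$. Then

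$$
C=(1+c_1)I-(c_1+c_2)\sum_j\mathbf 1_{B_j}\mathbf 1_{B_j}^\top+c_2\mathbf 1\mathbf 1^\top.
$$

Its eigenvalues are $1+c_1$, $\gamma$, and $\gamma+rkc_2$. Each diagonal basket block is at least $\beta I$, and the other blocks are entrywise nonnegative. This proves (5). Moreover, $\lambda_r>0$ implies $s<rk=N$.

**Good portfolios concentrate in a basket.** Let $j_0=\lfloor s/r\rfloor<k$, and let $\phi_j(w)$ be the $(j_0+1)$st largest weight in $B_j$. Each $\phi_j$ is $1$-Lipschitz. Since $r(j_0+1)>s$,

$$
\min_j\phi_j(w)=0\qquad\text{for every }w\in\mathcal W_s. \tag{27}
$$

For $y$ in the probability simplex of $\mathbb R^r$, put $a(y)=\sum_jy_j\mathbf 1_{B_j}$. Equal weights on a best basket give

$$
S_k^*(a(y),C)^2\ge k\|y\|_\infty^2/\beta.
$$

Suppose that $w\in\mathcal W_s$ has $y_j\phi_j(w)=0$ for all $j$. Delete its holdings in baskets with $y_j=0$. This preserves the mean and cannot increase the variance, because cross-basket correlations are nonnegative. If nothing remains, the Sharpe ratio is zero.

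Otherwise, normalize the remainder and let $x_j$ be its mass in $B_j$. Each basket contains at most $j_0$ holdings, and $j_0\ge1$. The variance is at least

$$
\Big(\frac{1+c_1}{j_0}-c_1-c_2\Big)\sum_jx_j^2+c_2
\ \ge\ \Big(\frac rs-\frac{1-\gamma}k\Big)\frac1r+\frac{\beta-\gamma}k
=\frac{\beta+\lambda_r}{k}.
$$

Here we used $c_1(j_0-1)/j_0\le(1-\beta)/k$, the positivity of $r/s-(1-\gamma)/k$, and $\sum_jx_j^2\ge1/r$. The mean is at most $\|y\|_\infty$. The squared ratio of $w$ to the optimum is therefore at most $\beta/(\beta+\lambda_r)<\rho^2$.

Put $z_y=(2\tau/k)a(y)+U$. There is $c_0>0$ such that, for all $y$ and all $\|U\|\le c_0$, the signal $z_y$ is admissible and every $w\in\mathcal W_s$ satisfies

$$
S(w;(z_y)_+,C)\ge\rho\,S_k^*((z_y)_+,C)\quad\Longrightarrow\quad\max_jy_j\phi_j(w)\ge c_0. \tag{28}
$$

Indeed, a convergent subsequence of counterexamples as $c_0\to0$ would contradict the preceding bound.

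**Some nearby signals have distant portfolios.** Let $d=r-1$. For an integer $\nu\ge1$, triangulate the simplex using the standard grid of spacing $1/\nu$. There are $O(\nu^d)$ vertices and edges, and edges have length $O(1/\nu)$. Constants below do not depend on $f$, $\nu$, or $\delta$.

Draw one shift $U$ uniformly from the ball of radius $c_0$. For every $y$, the density of $z_y$ is at most a fixed multiple of the density of $Z$. The probability that $f$ fails at some vertex is thus at most $A\nu^d\delta$. Suppose that $A\nu^d\delta\le1/2$.

When no vertex fails, use (28) to label each vertex $y$ by an index $j$ with $y_j>0$ and $\phi_j(f(z_y))\ge c_0$. Sperner's lemma states that if every vertex is labeled by one of its positive coordinates, then some cell carries all $r$ labels. Choose any vertex $y$ of that cell. By (27), $\phi_j(f(z_y))=0$ for some $j$. The vertex $y'$ of the cell with label $j$ then satisfies

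$$
\|f(z_{y'})-f(z_y)\|\ge c_0. \tag{29}
$$

**The gradient bound.** Proposition 2.1 makes $f$ weakly differentiable. For each fixed vector $v$ and almost every $z$,

$$
f(z+v)-f(z)=\int_0^1Df(z+\theta v)\,v\,d\theta.
$$

This identity holds almost surely on every shifted edge. On an edge satisfying (29), the average of $\|Df\|$ is at least $2L_\nu$, where $L_\nu=c_3\nu$ and $c_3>0$ is constant. The average of $(\|Df\|-L_\nu)_+$ on that edge is at least $L_\nu$.

Such an edge exists with probability at least $1/2$. Summing over edges, taking expectations, and using the density bound gives

$$
L_\nu/2\le A'\nu^d\,\mathbb E(\|Df(Z)\|-L_\nu)_+.
$$

Taking $\nu=\lceil L/c_3\rceil$ and using monotonicity in $L$ proves (14).

Finally, let $\delta=0$, so that (14) holds for all $L\ge1$. For $d=1$, this contradicts integrability of $\|Df(Z)\|$. For $d\ge2$, use the identity

$$
\mathbb EX^p=p(p-1)\int_0^\infty L^{p-2}\,\mathbb E(X-L)_+\,dL,\qquad X\ge0,\ p>1. \tag{30}
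$$

At $p=d$, it gives $\mathbb E\|Df(Z)\|^d=\infty$. □

### A.7 Proof of Theorem 4.2

*Proof.* Condition (5) implies

$$
S_k^*(a,C+\lambda I)^2\ge\frac{\beta}{\beta+\lambda}\,S_k^*(a,C)^2. \tag{31}
$$

Since $p<r$, Theorem 3.2 with the full pool and arbitrarily small $\epsilon$ gives the lower bound in (15). Since $p\ge r-1$, Theorem 4.1 gives the upper bound when $\lambda_r>0$. When $\lambda_r=0$, the upper bound holds by definition. For $\beta=1$, all entries of (13) are nonnegative.

For unrestricted markets and $s\ge rk$, use the last statement of Theorem 3.2. If $s<rk$, take $\beta=\gamma\to0$ in Theorem 4.1. Then $\lambda_r\to k/s-1/r>0$, and the upper bound tends to zero. □

### A.8 Proof of Theorem 4.3

*Proof.* The hypothesis implies $\lambda_{d+1}>0$. Apply (14) with $r=d+1$ and substitute it into (30). For small $\delta$,

$$
M_p(\delta)\ge c'\int_1^{c\delta^{-1/d}}L^{p-1-d}\,dL.
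$$

This gives all three lower bounds.

For the upper bounds, run Algorithm 1 with the full pool, gate width $d$, and rounding order $\ell$. Choose $\epsilon$ so that $(1-\epsilon)\beta/(\beta+\lambda_d+\Delta_\ell)\ge\rho^2$. For $0<h<\eta$, replace the weights in (10) with

$$
\omega_F=\frac{b_F}{\max\{G,h\}}.
$$

These weights are Lipschitz, have at most $d$ nonzero entries, and sum to at most one. Inequality (23) still holds. By Theorem 3.1, the layer is almost surely $s$-sparse and $p$-regular.

Where $G\ge h$, the weights are unchanged, so (25) and (31) exclude failure. By (26), the failure probability averaged over seeds is $O(h^d)$.

The Jacobian of $(a,u,q)$ has norm $O(1/\max\{G,h\})$. Inequalities (8) and (26) therefore give

$$
\mathbb E_{\xi,g}\mathbb E_Z\|Df(Z)\|^p=O\Big(1+\int_1^{1/h}L^{p-1-d}\,dL\Big).
$$

By Markov's inequality, a set of seeds of positive probability keeps both the failure probability and this moment within three times their bounds. Choosing $h$ to be a sufficiently small multiple of $\delta^{1/d}$ proves (16). □
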